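# Combining Multiple Heuristics with Limited Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A task-switching schedule interleaves $k$ heuristics and may keep a suspended run of each one in memory. We ask how much the optimal average running time can increase if only $m$ runs fit in memory, so that other runs must be discarded and later repeated. Let $\rho=\min_{a>0}(e^a-1)/a^2=1.5441\ldots$. We show that (*i*) for all $4\le m\le k$, the worst-case increase is a factor of $\big(\frac mk+(1-\frac mk)\sqrt\rho\big)^2+O(\frac1k)$, (*ii*) for each fixed $m\ge4$, the worst case over all $k$ is exactly $\rho$, and (*iii*) with a single run in memory the factor is below $1.67$. Previously available bounds were $4$, from a greedy algorithm, and $e$, from randomized doubling. If the schedule may be drawn at random, our guarantees hold instance by instance. They therefore extend to learned schedules, online schedule selection, and randomized heuristics.

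## Introduction

Solvers for a hard problem tend to succeed on different instances, so dividing CPU time among several of them is often faster than committing to one. Streeter, Golovin, & Smith (2007) showed how to compute and learn good *task-switching schedules* for this purpose. Such a schedule resumes each solver where it was suspended. This takes memory, because the state of every suspended solver must be stored.

Streeter *et al.* address this issue in a remark. They note that their greedy algorithm remains a 4-approximation if it is modified to keep only one run in memory. On their planning data, the modification raises average CPU time from 358 to 476 seconds. Streeter & Smith (2008) likewise found the advantage of resuming runs to be small in experiments.

These observations concern particular algorithms, and leave open how much the memory itself is worth. We compare the *best* schedule that stores $m$ runs with the *best* task-switching schedule. Once four runs fit in memory, the loss is always below 55%. This guarantee does not improve by any constant until memory holds a constant fraction of the portfolio, and we determine how it improves from there.

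### Definitions and notation

There are $k$ deterministic heuristics $h_1,\dots,h_k$ and $n$ instances $x_1,\dots,x_n$. Heuristic $h_j$ needs $\tau_{i,j}\in\{1,\dots,B\}\cup\{\infty\}$ steps to solve $x_i$, and every instance is solved by some heuristic.

**Definition ($m$-slot schedule).** *A* schedule *specifies which heuristic to execute at each time step, and when to discard the current run of a heuristic. After a run is discarded, the next step of that heuristic begins a new run from scratch. A run is* in memory *from its first step until it is discarded. An* $m$-slot schedule *never has more than $m$ runs in memory, including the one being executed.*

A task-switching schedule is one that discards nothing. Let $T_S(j,\ell)$ be the first time at which a run of $h_j$ under $S$ has completed $\ell$ steps. The cost of $S$ on $x_i$ is $c_i(S)=\min_jT_S(j,\tau_{i,j})$. Let $OPT_m$ and $OPT$ be the minimum of $\sum_ic_i(S)$ over $m$-slot schedules and over task-switching schedules, respectively. For $m\le k$, the *price of limited memory* is

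$$P(k,m)=\sup\frac{OPT_m}{OPT},$$

where the supremum is over all $n$, $B$ and $\tau$.

Throughout, $a=1.5936\ldots$ is the minimizer of $(e^a-1)/a^2$ and $\rho=1.5441\ldots$ is the minimum. We write $z_+=\max\{z,0\}$ and

$$F(\mu)=\big(\mu+(1-\mu)\sqrt\rho\,\big)^2 .$$

### Summary and contributions

1. **The time–memory trade-off.** We determine the price of limited memory up to five slots. For all $4\le m\le k$,
$$F\Big(\frac mk\Big)\;\le\;P(k,m)\;\le\;F\Big(\frac{(m-5)_+}{k}\Big).$$
In particular, $\sup_kP(k,m)=\rho$ for every fixed $m\ge4$.

2. **One run in memory.** We show that $P(k,1)<1.67$. For $m\le3$ this places $\sup_kP(k,m)$ between $\rho$ and $1.67$. We do not determine the exact constant in these three cases.

3. **Learning, online selection, and randomized heuristics.** Every task-switching schedule can be replaced by a random $m$-slot schedule whose expected cost is at most $P(k,m)$ times as large on *every* instance. Guarantees for task-switching schedules thus transfer to limited memory.

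## Related Work

### Algorithm portfolios

Task-switching schedules were studied by Sayag, Fine, & Mansour (2006) and by Streeter *et al.* (2007). Remark 1 of the latter paper gives $P(k,1)\le4$. Applying randomized doubling (see Chrobak & Kenyon-Mathieu 2006) to each heuristic gives $P(k,1)\le e$. We know of no earlier attempt to determine $P(k,m)$.

### Hybrid algorithms

The closest work is that of Kao, Ma, Sipser, & Yin (1998), who also interleave algorithms using few memory areas. They study the competitive ratio against the fastest algorithm when nothing is known about the running times. That problem is symmetric in the algorithms and invariant under scaling time. Our benchmark is a schedule tuned to an arbitrary set of instances. It may divide time very unevenly, and may change the division arbitrarily as it proceeds.

We borrow two ideas from this literature. Kao *et al.* keep a random subset of the algorithms permanently in memory, and the resulting upper bound (their Theorem 3.1) has the same algebraic form as $F$. Our hard instances use the inverse-square distribution familiar from search on rays (Gal 1980; Kao, Reif, & Tate 1996), where $2\rho$ appears as the limiting ratio per ray.

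### Single-machine scheduling

Our upper bounds use the decomposition of a chain of jobs into blocks of decreasing density (Sidney 1975). They also use a rounding step in the spirit of job-dependent $\alpha$-points (Goemans *et al.* 2002), and systematic sampling (Madow 1949). Jäger *et al.* (2023) analyze kill-and-restart strategies for jobs of unknown length by writing pairwise delays as a Toeplitz quadratic form. Our one-slot analysis uses a continuous version of that technique.

## The Offline Setting

### A lower bound

Suppose each instance is solved by just one heuristic, all heuristics are equally likely to be that one, and its running time is $\ell$ with probability roughly proportional to $\ell^{-2}$. In Appendix A we charge each run of a schedule for the delay to the instances it solves, the CPU time it consumes, and the memory it occupies. Every run incurs a charge of at least $\sqrt\rho$ per unit of progress in $\ln\ell$. This gives the following theorem.

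**Theorem 1.** *For all $1\le m\le k$, $P(k,m)\ge F(m/k)$.*

*Proof.* See Appendix A. □

### From schedules to plans

Fix a task-switching schedule $S$ that solves all the instances. Let $w(j,\ell)$ be the fraction of instances that $S$ solves on the $\ell^{th}$ step of $h_j$. Then every schedule $S'$ satisfies

$$\frac1n\sum_ic_i(S')\le\sum_{j,\ell}w(j,\ell)\,T_{S'}(j,\ell),\tag{1}$$

with equality for $S'=S$.

Let *chain* $j$ be the real interval from $0$ to the last $\ell$ with $w(j,\ell)>0$ (the chain is empty if there is none). A point $p$ of a chain has a *depth* $\ell(p)$. Take the least concave majorant of the cumulative weights $\ell\mapsto\sum_{\ell'\le\ell}w(j,\ell')$. Its maximal linear pieces are called *blocks*, and its slope at $p$ is the *density* $f(p)$.

Blocks have integer endpoints, and $f$ is positive and nonincreasing along each chain. The *weight* of a set of points is the integral of $f$ over it. On a block this agrees with the total of $w$. Define

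$$V=\frac12\iint\min\{f(p),f(q)\}\,dp\,dq,$$

where both variables range over all chains.

It is convenient to design schedules in a continuous *virtual time*, which serves only to put the work in order.

**Definition (plan).** *A* plan *is a collection of runs, finitely many of which start before any given virtual time. A run of $h_j$ occupies a closed interval of virtual time, possibly a single instant. Within that interval it* passes *once over each point of an initial segment of chain $j$, at times nondecreasing in depth. Runs of the same heuristic occupy disjoint intervals, and almost every point is passed at least once. The plan* uses $m$ slots *if no instant lies in more than $m$ of the intervals.*

Order the passes by virtual time, breaking ties by heuristic and then by depth. Let $N(q,p)$ be the number of passes over $q$ that precede the first pass over $p$. The *cost* of the plan is $\iint f(p)N(q,p)\,dq\,dp$.

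**Lemma 1.** *Let $\gamma\ge1$. If a random plan uses $m$ slots and has expected cost at most $\gamma V$, then it can be rounded to a random $m$-slot schedule $S'$ with $\mathbb E\sum_ic_i(S')\le\gamma\sum_ic_i(S)$.*

*Proof.* See Appendix A. □

### An algorithm for four or more slots

List all blocks in order of nonincreasing density, which respects the order within each chain. Let $W(p)$ be the weight that comes after $p$ in this list, so that $V=\int W(q)\,dq$. Our plan restarts a heuristic each time $W$ falls by a factor of $e^a$.

**Algorithm for constructing an $m$-slot plan ($m\ge4$):**

1. Give each point the *release time* $y(p)=-\frac1a\ln W(p)$.
2. *Pin* a uniformly random set of $(m-5)_+$ heuristics. A pinned heuristic has a single run, which passes over $p$ at time $y(p)+\eta$, where $\eta=\frac1a\ln(a\sqrt\rho)=0.428\ldots$.
3. For each unpinned $h_j$, draw an independent uniform $\theta_j\in[0,1)$. At each time $t\in\{\theta_j,\theta_j+1,\dots\}$, *fire* $h_j$: a new run passes over all points of chain $j$ with $y(p)\le t$, and is then discarded.
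4. Let $y(p)+G_p$ be the time of the first pass over $p$, and let $R(t)$ be the weight of the points first passed at time $t$ or later. For each firing $r$, let $t_r$ be its time and $A_r$ the set of points that it is the first to pass. Set
$$v_r=\begin{cases}\int_{A_r}f(p)\,dp& m\ge5,\\[2pt] \int_{A_r}f(p)\,G_p\,dp& m=4.\end{cases}$$
5. Place half-open intervals of lengths $v_r/R(t_r)$ end to end, in order of $t_r$. Draw a uniform $U\in[0,1)$, and *select* the firings whose intervals meet $U+\mathbb Z$.
6. For each selected firing, keep the heuristic's previous run (if any) in memory, and resume it instead of starting a new one.

Steps 1–3 would cost at most $F((m-5)_+/k)\,V$ if every two points lay on different chains. However, a heuristic also delays itself, since it must repeat all its old work before it reaches a new point. This delay can be a constant fraction of the cost, and the heuristics responsible for it can change many times during the schedule.

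Steps 4–6 compensate for all of this delay with a constant number of slots. A firing that repeats $\ell_r$ units of work is charged $\ell_rv_r$ for delaying itself. Resuming it would save $\ell_rR(t_r)$, because every unsolved instance benefits. It therefore suffices to resume it with probability $v_r/R(t_r)$. Our choice of release times prevents $R$ from falling quickly, so these probabilities sum to less than 4 over any unit of virtual time.

**Theorem 2.** *For $4\le m\le k$ and $\mu=(m-5)_+/k$, the plan uses $m$ slots and has expected cost at most $F(\mu)V$. Consequently $P(k,m)\le F(\mu)\le\rho$.*

*Proof.* See Appendix A. □

Since $|F'|<0.61$ on $[0,1]$, Theorems 1 and 2 differ by less than $3.1/k$. Table 1 shows the resulting trade-off. For example, guaranteeing a loss of at most 10% on a large portfolio requires memory for about 80% of its heuristics.

Table 1: The price of limited memory as $k\to\infty$, for $m\ge4$.

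| Limit of $m/k$ | 0 | 1/4 | 1/2 | 3/4 | 1 |
|---|---|---|---|---|---|
| Limit of $P(k,m)$ | 1.544 | 1.397 | 1.257 | 1.125 | 1 |

**Remark 1.** The conversion is efficient. There are at most $n$ blocks, each of weight at least $1/n$. The rounding in Lemma 1 therefore needs only the first $O(k\log n)$ firings in expectation.

### An algorithm for one slot

With one slot, no run can be resumed after another has started. We reduce the delay that a heuristic causes itself by basing release times on density instead of remaining weight. Pin nothing, set

$$y(p)=-\tfrac27\ln f(p),$$

and perform step 3 only.

**Theorem 3.** *This plan uses one slot and has expected cost at most $1.6695\,V$. Consequently $P(k,1)<1.67$ for all $k$.*

*Proof.* See Appendix A. □

## The Learning-Theoretic and Online Settings

The algorithms above use the instances to construct the new schedule. A separation argument removes this dependence, although we make no claim about its running time.

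**Theorem 4.** *For every finite task-switching schedule $S$, there is a distribution $\mathcal D_S$ over $m$-slot schedules such that, for every possible instance $x_i$,*
$$\mathbb E_{S'\sim\mathcal D_S}[c_i(S')]\le P(k,m)\,c_i(S).$$

*Proof.* View $T_S$ as a vector indexed by the steps $(j,\ell)$ that $S$ executes. Consider the vectors $T_{S'}$ of the $m$-slot schedules that execute all these steps. They have nonnegative integer entries, so only finitely many are coordinatewise minimal. Hence the set $\mathcal K$ of vectors that dominate a convex combination of them is closed and convex.

Suppose $P(k,m)T_S\notin\mathcal K$. Then some $w\ge0$ satisfies $\min_{S'}w\cdot T_{S'}>P(k,m)\,w\cdot T_S$. By perturbing and scaling, we may take the entries of $w$ to be positive integers. Create $w(j,\ell)$ instances that only $h_j$ solves, in exactly $\ell$ steps. For these instances $OPT_m>P(k,m)\,OPT$, a contradiction.

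Thus some distribution has $\mathbb E\,T_{S'}\le P(k,m)T_S$ in every coordinate. Apply this to the step on which $S$ solves $x_i$. □

A schedule learned from training data can therefore be converted to an $m$-slot schedule without any further samples.

The same applies online. For fixed $B$ and $k$, the label-efficient strategy of Streeter *et al.* (2007, Theorem 5) has expected average cost at most $OPT/n+o(1)$ on any sequence of $n$ instances. It learns only from exploration rounds, which can run the heuristics one after another in a single slot. On every other round, replace its schedule $S$ by a sample from $\mathcal D_S$. The resulting strategy uses $m$ slots and has expected average cost at most

$$P(k,m)\,\frac{OPT}{n}+o(1).$$

No smaller factor holds for all $B$, since the instances could be drawn independently from a set that nearly attains $P(k,m)$.

## The Generalization to Randomized Heuristics

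Now suppose the heuristics are randomized and every run uses an independent seed. We allow several runs of one heuristic to be in memory together, each taking a slot.

**Theorem 5.** *Let $S$ be a schedule of length $L$ with unrestricted memory. Let $\gamma=\rho$ if $m\ge4$, and $\gamma=1.67$ otherwise. There is a random $m$-slot schedule $S'$ such that, for every instance $x_i$,*
$$\mathbb E\min\{c_i(S'),L\}\le\gamma\,\mathbb E\min\{c_i(S),L\}.$$

*Proof.* Treat each run of $S$ as a separate heuristic and apply Theorem 4 (if there are at most $m$ runs, take $S'=S$). Each run of $S'$ is then a copy of a run of $S$. If every copy reuses the seed of its original, the bound follows by conditioning on the seeds.

Now fix $S'$ and a time $t$. With reused seeds, the probability of no success by time $t$ is a product with one failure probability for each original run, namely that of its longest copy so far. With fresh seeds, the product has these factors and also one for every other copy. Fresh seeds therefore cannot increase the expected cost. □

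## Conclusions

We determined, up to five slots, the worst-case cost of running an algorithm portfolio in limited memory. For any fixed number of slots $m\ge4$, the cost is a factor of exactly $1.5441\ldots$, and for one slot it is below $1.67$. Thus the modest advantage of suspending runs that has been observed on competition data holds, for optimal schedules, on every set of instances. We conjecture that the exact constant is $\rho$ for one slot as well.

## Appendix A: Proofs

**Theorem 1.** *For all $1\le m\le k$, $P(k,m)\ge F(m/k)$.*

*Proof.* Let $B$ be large and even. For each $j$ and each $\ell\in\{2,\dots,B\}$, create an instance that only $h_j$ solves, in $\ell$ steps, and give it weight $\frac1{\ell-1}-\frac1\ell$. Up to a common factor, these rational weights can be realized by duplicating instances. Round-robin has weighted cost at most $k^2(1+\ln B)$.

Consider an $m$-slot schedule with weighted cost $C$. We show that $C\ge(1-o(1))k^2F(m/k)\ln B$ as $B\to\infty$. Since $F<2$, we may assume $C\le2k^2\ln B$.

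For real $\ell$, let $s_j(\ell)$ be one plus the first time at which a run of $h_j$ reaches depth $\ell$, with steps executed at unit speed. All times below are shifted by one in this way. We have

$$\sum_j\int_1^B(s_j(\ell)-1)\,\ell^{-2}d\ell\le C .$$

Restricting the integral to $[B/2,B]$ shows that $s_j(B/2)\le s^*:=1+BC$ for every $j$.

For each $j$, partition $[1,B/2]$ into intervals according to which run reaches each depth first. Consider a run whose interval is $(\ell_0,\ell_1]$. Let $s_0=s_j(\ell_0+)$ and $s_1=s_j(\ell_1)$, and let $J$ be the set of times up to $s_1$ at which this run is executing. Put

$$\kappa=\sqrt\rho-1,\qquad\lambda=k\sqrt\rho-\kappa m=k\sqrt{F(m/k)} .$$

Define the *charge* of the run to be

$$\frac1{2\lambda}\int_{\ell_0}^{\ell_1}\frac{s_j(\ell)}{\ell^2}\,d\ell+\frac\lambda2\int_J\frac{ds}s+\kappa\ln\frac{s_1}{s_0}.$$

**Claim 1.** The charge is at least $\sqrt\rho\,\ln(\ell_1/\ell_0)$.

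*Proof (of Claim 1).* Let $u=\ln\ell$ and $g(u)=\ln\big(s_j(\ell)/(\lambda\ell)\big)$. Let $g_0=\ln(s_0/(\lambda\ell_0))$ and $g_1=\ln(s_1/(\lambda\ell_1))$, and let $D=g_0-g_1$.

The first term of the charge equals $\frac12\int e^gdu$. The run does $\ell_0$ units of work before time $s_0$, so the second term is at least $\frac12e^{-g_0}+\frac12\int e^{-g}du$. The third term equals $\kappa(\ln(\ell_1/\ell_0)-D)$. It therefore suffices to prove

$$\tfrac12e^{-g_0}+\int(\cosh g-1)\,du\ge\kappa D .$$

This is immediate if $D\le0$, so suppose $D>0$. The function $g$ is piecewise smooth, jumps only upward, and has $g'\ge-1$. Hence the integral is at least $\int_{g_1}^{g_0}(\cosh g-1)\,dg$. By the AM–GM inequality and the definition of $\rho$, the left side is then at least

$$\tfrac12(e^{g_0}-e^{g_1})+\tfrac12e^{-g_1}-D\;\ge\;\sqrt{e^D-1}-D\;\ge\;\kappa D.\qquad\square$$

Now sum the charges of all these runs. The sets $J$ are disjoint subsets of $[1,s^*]$. A run is in memory throughout $(s_0,s_1)$, so these intervals cover each time at most $m$ times. Thus

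$$k\sqrt\rho\,\ln\frac B2\le\frac{C+k}{2\lambda}+\Big(\frac\lambda2+\kappa m\Big)\ln s^* .$$

Since $\ln s^*\le(1+o(1))\ln B$, we obtain $C\ge(1-o(1))\lambda^2\ln B$, as required. □

**Lemma 1.** *Let $\gamma\ge1$. If a random plan uses $m$ slots and has expected cost at most $\gamma V$, then it can be rounded to a random $m$-slot schedule $S'$ with $\mathbb E\sum_ic_i(S')\le\gamma\sum_ic_i(S)$.*

*Proof.* Let
$$\Delta=\sum_{j,\ell}w(j,\ell)\,\ell-\int f(p)\ell(p)\,dp .$$

We first bound the cost of $S$ from below. Write $f(j,\ell)$ for the density on step $\ell$ of chain $j$. The partial sums of $w(j,\cdot)$ are at most those of $f(j,\cdot)$, and the totals agree. Summation by parts gives $\sum_\ell w(j,\ell)\phi(\ell)\ge\sum_\ell f(j,\ell)\phi(\ell)$ for every nondecreasing $\phi$. Taking $\phi(\ell)=\ell$ shows that $\Delta\ge0$.

Next take $\phi(\ell)=T_S(j,\ell)-\ell$, which counts the earlier steps of other heuristics, and sum over $j$. Every pair of steps on different chains contributes the density of the later step, which is at least the smaller of the two densities. So $\sum w(j,\ell)(T_S(j,\ell)-\ell)$ is at least the part of $V$ that comes from pairs on different chains. The rest of $V$ equals $\int f(p)\ell(p)\,dp$. Therefore

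$$\frac1n\sum_ic_i(S)\ge V+\Delta.\tag{2}$$

To round a plan, choose an independent uniform point $\xi_\beta$ in each block $\beta$. Go through the passes over these points in order. For each pass, execute the whole block as part of the corresponding run. Discard a run after its last block, and stop once every block has been executed.

Each run executes an initial sequence of its chain's blocks, so this defines a schedule $S'$. While $S'$ handles a pass with virtual time $t$, every run in memory has $t$ in its interval. Hence $S'$ is an $m$-slot schedule.

If step $(j,\ell)$ lies in a block $\beta$ that starts at depth $\ell_\beta$, then

$$T_{S'}(j,\ell)=\ell-\ell_\beta+\sum_{\beta'\ne\beta}|\beta'|\,N(\xi_{\beta'},\xi_\beta).$$

Multiply by $w(j,\ell)$, sum, and take expectations over the points $\xi$. The last term gives exactly the part of the plan's cost that comes from pairs in different blocks. Pairs within $\beta$ contribute at least $\int_\beta f(p)(\ell(p)-\ell_\beta)\,dp$ to the plan's cost. Since $w$ and $f$ give each block the same weight, the expectation of $\sum w\,T_{S'}$ exceeds the plan's cost by at most $\Delta$.

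By (1), the expected average cost of $S'$ is at most $\gamma V+\Delta\le\gamma(V+\Delta)$. The lemma follows from (2). □

**Theorem 2.** *For $4\le m\le k$ and $\mu=(m-5)_+/k$, the plan uses $m$ slots and has expected cost at most $F(\mu)V$. Consequently $P(k,m)\le F(\mu)\le\rho$.*

*Proof.* By step 1, weight is distributed over release times $y\ge0$ with density $ae^{-ay}$. The delay $G_p$ equals $\eta$ on a pinned chain and is uniform on $[0,1)$ otherwise. Let $\ell_r$ be the length of chain that firing $r$ repeats.

**Claim 2.** The plan built in steps 1–3 has expected cost at most $F(\mu)V+\mathbb E\sum_r\ell_rv_r$.

*Proof (of Claim 2).* First let $p$ and $q$ lie on different chains, and put $z=y(p)-y(q)$. Condition on the pinned set and on $G_p$. If $q$ is pinned, then $N(q,p)=\mathbf 1[\eta<z+G_p]$, apart from ties of measure zero. Otherwise $N(q,p)$ counts the firings of $q$'s chain in $[y(q),y(p)+G_p)$, and has mean $(z+G_p)_+$. So $\mathbb E\,N(q,p)$ depends only on $z$, and we denote it by $K(z)$. Separating the first pass over $q$ from the later ones gives

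$$K(z)=\mathbb P[G_q-G_p<z]+\mathbb E\big[\mathbf 1[q\text{ unpinned}]\,(z+G_p-1)_+\big].\tag{3}$$

Let $\sigma_p$ be $1$ if $p$ is pinned and $\sqrt\rho$ otherwise. Integrating the two conditional means against $ae^{-az}dz$ over $\mathbb R$ gives $e^{aG_p}e^{-a\eta}$ and $e^{aG_p}/a$, respectively. Because $e^{a\eta}=a\sqrt\rho$, both equal $e^{aG_p}e^{-a\eta}\sigma_q$. Because $(e^a-1)/a=a\rho$, the mean of $e^{aG_p}$ given the pinned set is $e^{a\eta}\sigma_p$. Thus

$$\int_{\mathbb R}ae^{-az}K(z)\,dz=\mathbb E[\sigma_p\sigma_q]\le\mathbb E[\sigma_p]\,\mathbb E[\sigma_q]=F(\mu).$$

The inequality holds because the pinned set is sampled without replacement. Integrating now over *all* pairs of points,

$$\iint f(p)K\big(y(p)-y(q)\big)\,dp\,dq\le F(\mu)\int e^{-ay(q)}dq=F(\mu)V.\tag{4}$$

It remains to correct the left side of (4) for pairs on the same chain. Let $q$ be shallower than $p$, so that $z>0$ and $f(q)\ge f(p)$. Then $N(p,q)=0$, and $N(q,p)$ is one plus the number of firings of the chain in $[y(q),y(p))$. The pair's true expected contribution is therefore $f(p)(1+(1-\mu)z)$. Its contribution to (4) is at least $f(p)(K(z)+K(-z))$.

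In (3), the variable $G_q-G_p$ is symmetric and has no atom except possibly at $0$. So the first terms of $K(z)$ and $K(-z)$ sum to one. The second term of $K(z)$ is at least $(1-\mu)(z-1)_+$. Hence the correction for this pair is at most

$$f(p)\,(1-\mu)\min\{z,1\}.\tag{5}$$

When $m=4$ nothing is pinned. Evaluating the second term exactly then bounds the correction by

$$f(p)\Big(z-\int_0^1(z+g-1)_+\,dg\Big)=f(p)\int_{(1-z)_+}^1g\,dg.\tag{6}$$

Let $I$ indicate that $p$ is first passed by a firing that repeats $q$. This happens exactly when the chain is unpinned and $G_p\ge1-z$. So (5) equals $f(p)\,\mathbb E[I]$ and (6) equals $f(p)\,\mathbb E[G_pI]$. Integrating (5) over pairs for $m\ge5$, or (6) for $m=4$, gives $\mathbb E\sum_r\ell_rv_r$. □

**Claim 3.** Suppose the $\theta_j$ are distinct. For every $s$, the sum of $v_r/R(t_r)$ over firings with $t_r\in[s,s+1)$ is less than $4$. If $m=4$, it is less than $3$.

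*Proof (of Claim 3).* Let $\Lambda(t)=\min\{1,e^{-at}\}$ be the weight released at time $t$ or later. All delays lie in $[0,1)$, so

$$\Lambda(t)\le R(t)\le\Lambda(t-1).$$

Let $w_r$ be the weight of $A_r$. Firing $r$ lowers $R$ by $w_r$, and so lowers $\ln R$ by at least $w_r/R(t_r)$. Summing over the window,

$$\sum_r\frac{w_r}{R(t_r)}\le\ln\frac{R(s)}{R(s+1)}\le2a-\ln\frac{R(s+1)}{\Lambda(s+1)}\le2a<4.\tag{7}$$

Now let $m=4$. If $s<0$, then $\ln(R(s)/R(s+1))\le a<3$, so assume $s\ge0$. Since $R(s+1)\le e^{-as}$,

$$\ln\frac{R(s+1)}{\Lambda(s+1)}\ge\frac{R(s+1)-\Lambda(s+1)}{R(s+1)}\ge e^{as}\big(R(s+1)-\Lambda(s+1)\big).$$

By (7), $\sum_rv_r/R(t_r)$ is therefore at most $2a$ minus the following deductions:

- $e^{as}$ for each unit of weight released before $s+1$ and first passed at time $s+1$ or later;
- $(1-G_p)/R(y(p)+G_p)$ for each unit of weight at a point $p$ first passed within the window.

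Consider a point with $y=y(p)=s+t$, where $0\le t<1$. It earns one of the two deductions, and we show that this deduction is at least $e^{a(y-1)}\min\{1,2t\}$. For the first deduction this is clear. For the second, $G_p\le1-t$ and the deduction is at least $e^{a(y-1)}(1-G_p)e^{aG_p}$. The function $(1-g)e^{ag}$ is log-concave and $e^{a/2}>2$. So it is at least $1$ on $[0,\frac12]$ and at least $2(1-g)$ on $[\frac12,1]$, which gives the bound.

The deductions thus total at least $ae^{-a}\int_0^1\min\{1,2t\}\,dt=\frac34ae^{-a}$, and $2a-\frac34ae^{-a}<2.95$. □

We now complete the proof. Since $v_r\le R(t_r)$, step 5 selects firing $r$ with probability exactly $v_r/R(t_r)$. Selecting $r$ removes its passes over $\ell_r$ units of length and changes no first pass. This lowers the cost by $\ell_rR(t_r)$, whichever other firings are selected. The expected total saving is $\mathbb E\sum_r\ell_rv_r$, which is finite because the chains have finite length. By Claim 2, the final expected cost is at most $F(\mu)V$.

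Almost surely the $\theta_j$ are distinct. By Claim 3, any window $[t,t+1)$ then contains at most four selected firings, or three if $m=4$. A run whose interval contains $t$ is pinned, or fires at time $t$, or is waiting for a selected firing in that window. At most one heuristic fires at time $t$. The number of such runs is therefore at most $(m-5)+1+4=m$ when $m\ge5$, and at most $1+3=4$ when $m=4$.

The bound on $P(k,m)$ follows by applying Lemma 1 to an optimal $S$. □

**Theorem 3.** *The plan with release times $y(p)=-\frac27\ln f(p)$ uses one slot and has expected cost at most $1.6695\,V$. Consequently $P(k,1)<1.67$ for all $k$.*

*Proof.* The release times are nonnegative and nondecreasing along each chain. Every run occupies a single instant, and these instants are almost surely distinct. So the plan uses one slot.

Let $b=\frac74$ and $u(p)=-\frac12\ln f(p)$, so that $y(p)=u(p)/b$. Consider a pair of points with $u=u(p)-u(q)\ge0$, so that $f(q)=e^{2u}f(p)$. We count passes as in Claim 2. If the points share a chain, the pair contributes $f(p)(1+u/b)$ to the expected cost. Otherwise $K(z)=\int_0^1(z+g)_+dg$, and the pair contributes

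$$f(p)K(u/b)+f(q)K(-u/b)=f(p)\Big(\tfrac12+\tfrac ub+\tfrac12e^{2u}\big(1-\tfrac ub\big)_+^2\Big).$$

The function $e^u(1-u/b)$ is log-concave on $[0,b)$ and equals $1$ at $0$. It exceeds $1$ at $u=1.2$ and is below $1$ at $u=1.248$. So it exceeds $1$ precisely on an interval $(0,u_0)$ with $1.2<u_0<1.248$. In both cases, the pair's contribution is at most $f(p)H(u)$, where

$$H(u)=1+\tfrac ub+\tfrac12\Big(e^{2u}\big(1-\tfrac ub\big)^2-1\Big)\mathbf 1[u<u_0].$$

Let $\psi(u)=e^{-|u|}H(|u|)$, and let $\nu$ be the image of the finite measure $\sqrt{f(p)}\,dp$ under $p\mapsto u(p)$. Since $f(p)=\sqrt{f(p)f(q)}\,e^{-u}$,

$$\mathbb E[\text{cost}]\le\frac12\iint\psi(u-u')\,d\nu\,d\nu,\qquad V=\frac12\iint e^{-|u-u'|}\,d\nu\,d\nu .$$

The Fourier transform of $e^{-|u|}$ is $2/(1+\omega^2)$. By Fourier inversion, each double integral is the integral of its kernel's transform against $|\hat\nu(\omega)|^2/2\pi$. It therefore suffices to show that

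$$M(\omega):=\tfrac12(1+\omega^2)\hat\psi(\omega)\le1.6695\quad\text{for all }\omega .$$

Here $2M$ is the transform of the distribution $\psi-\psi''$. This distribution has no atom at $0$, because $H(0)=H'(0)=1$. At $\pm u_0$ it has atoms of mass $-c$, where $c=\frac1b-e^{-u_0}$. Elsewhere on $u>0$ it has density

$$\chi(u)=e^{-u}(2H'-H'')=\tfrac2be^{-u}+\tfrac1be^u\Big(2\big(1-\tfrac ub\big)-\tfrac1b\Big)\mathbf 1[u<u_0].$$

Thus
$$M(\omega)=\int_0^\infty\chi(u)\cos(\omega u)\,du-c\cos(\omega u_0).$$

Since $u_0<\frac54$, we have $e^{-u_0}=1-u_0/b>\frac1{2b}$. This gives both $\chi(u)\ge\frac2be^{-u}$ and $c\le\frac1{2b}$. Therefore

$$M(0)-M(\omega)\;\ge\;\frac2b\cdot\frac{\omega^2}{1+\omega^2}-\frac{1-\cos\omega u_0}{2b}\;\ge\;\frac{\min\{1,\omega^2\}-\min\{1,\omega^2u_0^2/4\}}b\;\ge\;0 .$$

Finally, integrating $\chi$ gives

$$M(0)=\frac1b+e^{-u_0}+\frac{e^{u_0}-1}{b^2}.$$

This expression is increasing in $u_0$ on $[1.2,1.248]$, and its value at $1.248$ is below $1.6695$. Lemma 1 completes the proof. □
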